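# Unbiased Black-Box Importance Sampling and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box importance sampling reweights draws from an unknown proposal, and can be more accurate than weighting by the exact density ratio. It gives up the unbiasedness of that ratio. We determine whether unbiasedness can be recovered, and at what cost. For proposals that are $s$-Hölder and bounded below on a $d$-dimensional cube, we construct non-negative, normalized weights that are exactly unbiased for all test functions. They use a random number $T$ of draws, with
$$\Pr(T>t)=O\big(t^{-s/(2s+d)}(\log t)^{-s/(2s+2d)}\big).$$
We prove that this tail is optimal, including the logarithm. However smooth the proposals are, such weights must have $\mathbb E\sqrt T=\infty$, and even signed unbiased weights cannot have both bounded variance and finite expected cost. The construction also debiases Stein importance weights while keeping their super-root-$n$ accuracy with probability tending to one.

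## 1 Introduction

Importance sampling (IS) converts draws from a proposal $q$ into estimates of expectations under a target $p$. Its usefulness rests partly on an exact identity: a single draw $x$ with weight $p(x)/q(x)$ is unbiased for every test function. Unbiased estimates can be averaged over independent runs without systematic error, and unbiased non-negative weights are the basis of rejection sampling and pseudo-marginal methods (Andrieu and Roberts, 2009).

The ratio $p/q$ is unavailable when the draws come from a short Markov chain, a bootstrap or a simulator. Liu and Lee (2017) introduced *black-box* weights for this situation, chosen in the probability simplex to minimize a Stein discrepancy. They proved an $o(n^{-1/2})$ error bound from $n$ draws, which is better than ordinary IS. Measured by accuracy on smooth test functions, ignorance of $q$ therefore appears to cost nothing.

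We ask whether black-box weights can be improved to match the other property of ordinary IS, exact unbiasedness. With a fixed sample size they cannot. If the method may decide when to stop drawing, they can: one can select a draw from an unknown smooth proposal whose law is *exactly* $p$. Our main result identifies the optimal tail of the number of draws that this requires.

The answer differs from what density estimation suggests. From $t$ draws, $q(y)$ can be estimated to accuracy $t^{-s/(2s+d)}$ (Stone, 1980), and we show that a rejection sampler that imitates the ratio $p/q$ cannot have a lighter tail than this. The optimal scheme is better by a fractional power of $\log t$, which it gains by letting many candidates share one auxiliary sample. The matching lower bound holds at every interior point of the class of proposals, and not only in the worst case.

### Related Works

Later analyses of Stein weights cover Markov chain input (Hodgkinson et al., 2020), noisy evaluations (Lam and Zhang, 2023), and unbounded eigenfunctions and compression (Li et al., 2024). Hayakawa (2026) and Neumayer et al. (2026) give recent bounds for positive weights on random nodes. Henmi et al. (2007) and Delyon and Portier (2016) replace $q$ by an estimate. These works bound the error at a fixed sample size, where our Theorem 3.1 rules out exact unbiasedness over a nonparametric class.

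The closest earlier results concern unbiased density estimation. It is impossible with a fixed sample size (Rosenblatt, 1956; see also Liu and Brown, 1993), but possible with a random one (Rychlik, 1995). Randomized debiasing of this kind (Rhee and Glynn, 2015) produces signed estimates, and the sign cannot be removed in general (Jacob and Thiery, 2015). Impossibility results for estimating $q$ do not settle our problem, because a weighting scheme chooses where to put its mass after seeing the data and need not estimate $q$ anywhere.

Our construction uses Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). For one unknown coin, Holtz et al. (2011) relate the tail of the running time to the smoothness of the simulated function. Kakkad and Vats (2024) use factories for proposals with unknown normalizing constants. Here the whole density is unknown. We know of no earlier unbiased simplex weights, or lower bounds on their cost, in this setting.

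**Preliminary and Notation.** For $s>0$, let $s_0=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder seminorms of those of order $s_0$. For bounded $\psi$, the *tilt* $q^{\theta\psi}$ is the density proportional to $qe^{\theta\psi}$. We write $u_\pm=\max(\pm u,0)$ and $u\wedge v=\min(u,v)$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2 Background: Stein Weights and Bernoulli Factories

Let $\mathcal H$ be the reproducing kernel Hilbert space of an RBF kernel with fixed bandwidth. Let $\mathcal H_p$ be the space of the associated Stein kernel, and $\mathbf K_p$ its Gram matrix on the sample. The kernelized Stein discrepancy (Liu et al., 2016; Chwialkowski et al., 2016) is $\mathbb S(w)=w^\top\mathbf K_pw$, and it satisfies
$$\sqrt{\mathbb S(w)}=\sup_{\|f\|_{\mathcal H^d}\le1}\ \sum_i w_i\,\frac{\nabla\cdot(pf)(x_i)}{p(x_i)}.\tag{1}$$
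Liu and Lee (2017) minimize $\mathbb S$ over the simplex. They show that, whenever $\sum_iw_i=1$ and $h-\mathbb E_ph\in\mathcal H_p$,
$$\Big|\sum_iw_ih(x_i)-\mathbb E_ph\Big|\le\|h-\mathbb E_ph\|_{\mathcal H_p}\sqrt{\mathbb S(w)}.\tag{2}$$

A *coin for $\alpha$* is a source of independent Bernoulli variables with mean $\alpha$. We use two operations on coins whose means are unknown.

*Multiplication* (Huber, 2016, Theorem 1). Let $\Gamma>1$ and $\eta\in(0,1)$ be known. Given a coin for $\alpha\le(1-\eta)/\Gamma$, one can flip a coin for $\Gamma\alpha$ using at most $9.5\,\Gamma/\eta$ input flips in expectation.

*Subtraction* (as in Nacu and Peres, 2005). Given coins for $\alpha$ and $\alpha'$ with $\alpha-\alpha'\ge\eta$, a fair mixture gives a coin for $(1-\alpha+\alpha')/2$. Doubling and complementing it gives a coin for $\alpha-\alpha'$, using at most $19/\eta$ flips in expectation.

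## 3 Unbiased Black-Box Weights

Let $x_1,x_2,\dots$ be i.i.d. from $q$. A *scheme* reads these draws one at a time, may use independent randomness, stops at a stopping time $T\ge1$, and outputs real weights $w_1,\dots,w_T$. It may depend on $p$ in any way, but not on $q$ or on the test function. Write $\hat\mu(h)=\sum_{i\le T}w_ih(x_i)$. The scheme is *unbiased at $q$* if $T<\infty$ almost surely and
$$\mathbb E_q[\hat\mu(h)]=\mathbb E_ph\qquad\text{for all bounded measurable }h.$$

A *simplex scheme* has $w_i\ge0$ and $\sum_iw_i=1$. For such a scheme, let $Y=x_i$ with probability $w_i$. Unbiasedness then says that $Y\sim p$, so it extends to all $p$-integrable $h$.

Our first result needs no assumption on $p$ or $q$.

**Theorem 3.1.** *Let $p,q$ be densities on $\mathbb R^d$. Suppose that, for each $\psi\in C_c^\infty(\mathbb R^d)$, a scheme is unbiased at $q^{\theta\psi}$ for all sufficiently small $|\theta|$.*

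*i) If it is a simplex scheme, then $\mathbb E_q\sqrt T=\infty$.*

*ii) If there is $M<\infty$ such that $\mathbb E[\hat\mu(h)^2]\le M$ for all $|h|\le1$ under all these proposals, then $\mathbb E_qT=\infty$.*

**Remark.** i) When $q$ is known and $p/q$ is bounded, ordinary IS is unbiased with bounded variance and $T=1$. Rejection sampling is then an unbiased simplex scheme with geometric $T$. Neither guarantee survives arbitrarily small smooth uncertainty about $q$.

ii) In particular, no choice of kernel or bandwidth makes fixed-size Stein weights unbiased over a class that contains these tilts.

### 3.1 Optimal Stopping Rate

Fix $s>0$ and $0<a<1<B$. Let $\mathcal X=[0,1]^d$, and let $\mathcal Q$ be the set of densities on $\mathcal X$ with $\inf q\ge a$ and $\|q\|_{C^s}\le B$. Call $q$ *interior* if both inequalities are strict. Schemes may depend on $s,a,B$. For $t\ge1$ define
$$r(t)=t^{-\gamma}(1+\log t)^{-\beta},\qquad \gamma=\frac{s}{2s+d},\qquad\beta=\frac{s}{2s+2d}.$$

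**Theorem 3.2.** *Let $p$ be a bounded density on $\mathcal X$.*

*i) There is a simplex scheme, unbiased at every $q\in\mathcal Q$, such that*
$$\sup_{q\in\mathcal Q}\Pr\nolimits_q(T>t)\le C\,r(t)\qquad\text{for all }t\ge1.$$

*ii) Every simplex scheme that is unbiased throughout $\mathcal Q$ satisfies*
$$\limsup_{t\to\infty}\frac{\Pr_q(T>t)}{r(t)}>0\qquad\text{at every interior }q.$$

To explain the rate, consider variations of $q$ at scale $2^{-\ell}$. They have height $\epsilon\asymp2^{-\ell s}$, and detecting one in a given cell takes $N\asymp2^{\ell(2s+d)}$ draws. Correcting them with probability $\epsilon$ at cost $N$ would give the tail $t^{-\gamma}$.

A scheme can instead compare all $2^{\ell d}$ cells and favor those that received unusually few draws. We use exponential weights for this. They produce a correction of relative size $\lambda$ from only $N\lambda^2/\ell$ draws, and so are used with probability $\epsilon/\lambda$. Their nonlinearity leaves an error of size $\epsilon\lambda$, which we remove at the full cost $N$. The two contributions to the tail balance at $\lambda=\ell^{-\beta}$. The same two terms appear in the lower bound (A.5).

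> **Algorithm 1: Unbiased Black-Box Importance Sampling**
>
> 1. Choose at random a coarse-scale routine or one of the two routines at some scale $\ell$, with the probabilities given in Appendix B, Step 3.
> 2. Run it on fresh draws. It either fails or returns a draw $y$. Averaged over the choice in step 1, a returned draw is exactly uniform on $\mathcal X$.
> 3. If $y$ was returned, then with probability $p(y)/\sup p$ give it weight one and stop. In all other cases go back to step 1.

**Remark.** i) Any multiple of $p$ bounded by one can replace $p/\sup p$, so the normalizing constant is not needed.

ii) Interior points of $\mathcal Q$ satisfy the hypothesis of Theorem 3.1, and $\gamma\to1/2$ as $s\to\infty$. The exponent $1/2$ in Theorem 3.1 i) therefore cannot be lowered.

iii) The theorem transfers to $\mathbb R^d$ through any known change of variables that takes $p$ to a bounded density and the class of proposals onto $\mathcal Q$.

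### 3.2 Debiasing the Stein Weights

Algorithm 1 returns a single point. It can also serve as a rare correction to an accurate weighted sample. Let $\eta=(\log n)^{-1/4}$, and let $\hat q$ be a histogram of $n$ pilot draws, specified in Appendix C. On $n$ further draws, relabeled $x_1,\dots,x_n$, solve
$$\hat w=\arg\min_w\Big\{w^\top\mathbf K_pw:\ \sum_iw_i=1,\quad0\le w_i\le\frac{(1+\eta)\,p(x_i)}{n\,\hat q(x_i)}\Big\},\tag{3}$$
breaking ties by least Euclidean norm. This is the program of Liu and Lee with caps on the weights. Lam and Zhang (2023) used constant caps to control noise.

**Theorem 3.3.** *Let $\sigma\ge1$ be an integer. Suppose that $p$ is positive in the interior of $\mathcal X$, vanishes elsewhere, and has $\sigma+1$ continuous derivatives on $\mathbb R^d$. For every sufficiently large $n$, there is a simplex scheme that is unbiased throughout $\mathcal Q$ and has $\sup_{q\in\mathcal Q}\Pr_q(T>t)\le C_nr(t)$. Under every $q\in\mathcal Q$, with probability at least $1-4\eta$, it stops at $T=2n$, outputs the weights (3), and satisfies*
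$$|\hat\mu(h)-\mathbb E_ph|\le C\,\|h-\mathbb E_ph\|_{\mathcal H_p}\Big(\frac{\log^2n}{n}\Big)^{\sigma/d}$$
*for all $h$ with $h-\mathbb E_ph\in\mathcal H_p$. The constant $C$ does not depend on $n$, $q$ or $h$.*

For $\sigma>d/2$ the error is $o(n^{-1/2})$ in probability. We make no claim about the mean square error. The accuracy bound follows from a standard reference-weight argument, and the new point is that it is compatible with zero bias.

### 3.3 Other Unbiased Schemes

**Imitating the density ratio.** The most direct approach is to draw $y\sim q$ and use further draws to flip an exact coin for the usual acceptance probability. This cannot attain the optimal tail.

**Proposition 3.4.** *Suppose that, for some $c_0>0$, a procedure flips a coin for $c_0p(y)/q(y)$ using $T$ fresh draws, for all $q\in\mathcal Q$ and $y\in\mathcal X$. If $q$ is interior and $y\sim q$, then $\limsup_{t\to\infty}t^\gamma\Pr_q(T>t)>0$.*

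**Signed weights.** Randomized debiasing gives unbiased signed weights with $\mathbb ET<\infty$, as we note after Lemma B.3. The second-moment condition in Theorem 3.1 ii) therefore cannot be dropped.

## 4 Conclusion

Black-box weights can be non-negative, normalized and exactly unbiased at once, and we have determined the optimal tail of the sample size that this requires. The expected cost is necessarily infinite. Knowledge of the proposal thus remains valuable for exactness, even where it is not needed for accuracy. Our construction assumes that $s,a,B$ are known, and we leave the cost of adapting to them open.

# Appendix

## A Lower Bounds

We use a change of measure at a stopping time, as in the sequential information inequality of Wolfowitz (1947). The additional idea is to tilt $q$ in every small cell and follow the cell that receives the weight. Unbiasedness prevents the centered count of that cell from having positive mean. A scheme that stops early makes the count positive, because the cell contains the weighted point itself.

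Fix $\psi\in C_c^\infty(\mathbb R^d)$ with $\mathbf 1_{[0,1]^d}\le\psi\le\mathbf 1_{(-1,2)^d}$. For $\delta>0$ and $j\in\mathbb Z^d$, put
$$A_j=\delta(j+[0,1)^d),\qquad\psi_j(x)=\psi(x/\delta-j),\qquad m_j=\mathbb E_q\psi_j,\qquad S_t^j=\sum_{i\le t}(\psi_j(x_i)-m_j).$$
Let $m\ge\sup_jm_j$. Expectations are under $q$ unless stated otherwise. At most $3^d$ of the $\psi_j$ are nonzero at any point. Hence $S_t=(S_t^j)_j$ is a centered random walk in $\ell^2(\mathbb Z^d)$, with steps of norm at most $2\cdot3^{d/2}$ and second moment at most $3^d$. Moreover,
$$S_T^j\ge1-mT\quad\text{whenever }A_j\text{ contains one of }x_1,\dots,x_T.\tag{A.1}$$

Let $\Lambda_j(\theta)=\log\mathbb E e^{\theta(\psi_j-m_j)}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $0\le\Lambda_j(\theta)\le m\theta^2$ for $|\theta|\le1$. If $T$ is finite under both $q$ and $q^{\theta\psi_j}$, their likelihood ratio at time $T$ is
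$$L=\exp\big(\theta S_T^j-T\Lambda_j(\theta)\big)\ge\exp\big(\theta S_T^j-m\theta^2T\big),\qquad\mathbb EL=1.\tag{A.2}$$
For a simplex scheme, define $J$ by $Y\in A_J$. If the scheme is unbiased at both proposals, the event $\{J=j\}$ has the same probability under each, and so
$$\mathbb E\big[\mathbf 1\{J=j\}\exp(\theta S_T^j-m\theta^2T)\big]\le\Pr(J=j).\tag{A.3}$$

We also need a case of the inequality of Lenglart (1977). Let $U_t$ be a centered random walk in a Hilbert space whose steps have second moment at most $v$, and let $\varsigma$ be a finite stopping time. Chebyshev's inequality at time $\varsigma\wedge\lfloor u^2/v\rfloor$ gives
$$\Pr(\|U_\varsigma\|>u)\le\Pr(v\varsigma>u^2)+\mathbb E[1\wedge v\varsigma/u^2].$$
Integrating over $u>0$,
$$\mathbb E\|U_\varsigma\|\le3\,\mathbb E\sqrt{v\varsigma}.\tag{A.4}$$

### A.1 Proof of Theorem 3.1

Take $m=\sup_jm_j$. It tends to zero with $\delta$ because $q$ is integrable.

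**i)** Suppose $\mathbb E\sqrt T<\infty$. By (A.4), $\|S_T\|$ is integrable. For fixed $j$ and small $\theta>0$, (A.3) and $e^u\ge1+u$ give
$$\mathbb E\big[\mathbf 1\{J=j\}S_T^je^{-m\theta^2T}\big]\le\mathbb E\big[(1-e^{-m\theta^2T})/\theta\big].$$
The integrand on the right is at most $\sqrt{mT}$ and tends to zero with $\theta$. By dominated convergence and summation over $j$, we get $\mathbb ES_T^J\le0$.

On the other hand, (A.1) and $S_n^j\ge-mn$ give, for every $n$,
$$S_T^J\ge\mathbf 1\{T\le n\}-mn-\|S_T-S_{T\wedge n}\|.$$
Applying (A.4) to the walk after time $n$, we obtain
$$\Pr(T\le n)\le mn+C\,\mathbb E\sqrt{(T-n)_+}.$$
Letting $\delta\to0$ and then $n\to\infty$ yields $1\le0$, a contradiction.

**ii)** Suppose $\mathbb ET<\infty$. Put $G_j=\hat\mu(\mathbf 1_{A_j})$. We first show that $\mathbb E[G_jS_T^j]=0$.

Fix $j$, and write $S=S_T^j$ and $R_\theta=(\sqrt L-1)/\theta$. Then $R_\theta\to S/2$ almost surely as $\theta\to0$. Wald's identities give
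$$-\theta^{-2}\,\mathbb E\log L=\theta^{-2}\Lambda_j(\theta)\,\mathbb ET\longrightarrow\tfrac12\mathbb ES^2.$$
Since $\mathbb EL=1$,
$$-\theta^{-2}\,\mathbb E\log L=\mathbb ER_\theta^2+\mathbb E\big[2\theta^{-2}(\sqrt L-1-\log\sqrt L)\big].$$
The last integrand is non-negative and tends to $S^2/4$. By Fatou's lemma, $\limsup\mathbb ER_\theta^2\le\mathbb ES^2/4$, and therefore $R_\theta\to S/2$ in $L^2$. The variables $G_j(\sqrt L+1)$ have $L^2$ norm at most $2\sqrt M$. They tend to $2G_j$ almost surely, hence weakly in $L^2$. Unbiasedness now gives
$$0=\theta^{-1}\mathbb E[G_j(L-1)]=\mathbb E[G_j(\sqrt L+1)R_\theta]\longrightarrow\mathbb E[G_jS].$$

Apply the moment assumption to $h=\sum_j\pm\mathbf 1_{A_j}$ and average over independent signs. This gives $\mathbb E\sum_jG_j^2\le M$. For any event $E$ and any $n$, Cauchy–Schwarz and Wald's second identity imply
$$\mathbb E\Big[\mathbf 1_E\sum_j|G_jS_T^j|\Big]\le C\sqrt M\Big(n\sqrt{\Pr(E)}+\sqrt{\mathbb E(T-n)_+}\Big).$$
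Thus $\Xi_\delta=\sum_jG_jS_T^j$ has mean zero and is uniformly integrable over $\delta$.

The draws are almost surely distinct. For small enough $\delta$, each occupied cell therefore has $S_T^j=1-m_jT$, so $\Xi_\delta\to\sum_iw_i$ almost surely. It follows that $\mathbb E\hat\mu(1)=0$, which contradicts unbiasedness. ∎

### A.2 Proof of Theorem 3.2 ii)

Let $q$ be interior. Take $\delta=2^{-\ell}$, so that $J$ takes $k=2^{\ell d}$ values, and take $m=3^dB/k$. By scaling and the product rule, $\|q^{\theta\psi_j}-q\|_{C^s}\le C|\theta|\delta^{-s}$ for $|\theta|\le1$. Hence $q^{\pm\epsilon\psi_j}\in\mathcal Q$ for $\epsilon=c\delta^s$, where $c$ may depend on $q$. Put
$$N=\frac1{m\epsilon^2},\qquad u=\epsilon S_T^J,\qquad\tau=\frac TN,\qquad\zeta=\mathbb E[1-e^{-\tau}],$$
and note that $N^{-\gamma}\asymp\epsilon$.

Summing (A.3) over $j$ gives $\mathbb Ee^{\pm u-\tau}\le1$. From $e^u\ge1+u$ and $\cosh u\ge1+u^2/2$, we deduce
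$$\mathbb E[ue^{-\tau}]\le\zeta,\qquad\mathbb E[u^2e^{-\tau}]\le2\zeta.$$
The event $\{T\le1/(2m)\}$ has probability tending to one as $\ell\to\infty$. On it, $u\ge\epsilon/2$ by (A.1), and $\tau\le\epsilon^2/2$. So $\mathbb E[u_+e^{-\tau}]\ge\epsilon/4$ for large $\ell$. We split $\mathbb E[u_-e^{-\tau}]$ according to whether $T\le n$, and use Cauchy–Schwarz on $\{T>n\}$. For every integer $n\ge1$, this gives
$$\frac\epsilon4\le\zeta+\mathbb E[u_-\mathbf 1\{T\le n\}]+\sqrt{2\zeta\Pr(T>n)}.$$

Since $\psi_j\ge0$ and $\mathbb E\psi_j^2\le m$, we have $\mathbb Ee^{-\theta(\psi_j-m_j)}\le e^{m\theta^2/2}$ for all $\theta\ge0$. By Chernoff's bound and a union bound, outside an event of probability $1/(kn)$,
$$S_t^j\ge-2\sqrt{mt\log(kn)}\qquad\text{for all }k\text{ cells and all }t\le n.$$
On the exceptional event we use $S_t^j\ge-n$. Therefore
$$\frac\epsilon4\le\zeta+\frac\epsilon k+2\sqrt{\frac{\log(kn)}N}\;\mathbb E\sqrt{T\wedge n}+\sqrt{2\zeta\Pr(T>n)}.\tag{A.5}$$

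Now suppose $\Pr(T>t)=o(r(t))$. Since $\gamma<1/2$, integrating the tail gives
$$\mathbb E\sqrt{T\wedge n}=o(\sqrt n\,r(n)),\qquad\zeta\le\mathbb E[T\wedge N]/N=o(r(N)).$$
Choose $n=\lceil N\ell^{-1-2\beta}\rceil$. Because $\gamma(1+2\beta)=2\beta$,
$$r(N)\asymp\epsilon\ell^{-\beta},\qquad r(n)\asymp\epsilon\ell^{\beta},\qquad\sqrt{n\log(kn)/N}\asymp\ell^{-\beta}.\tag{A.6}$$
Every term on the right of (A.5) is then $o(\epsilon)$ as $\ell\to\infty$, a contradiction. ∎

### A.3 Proof of Proposition 3.4

Keep the notation of A.2. Fix $y\in A_j$ and take $\theta=\epsilon$ in (A.2). For large $\ell$, the tilt multiplies $q(y)$ by at least $e^{\epsilon/2}$, so it changes the mean of the coin by at least $c\,p(y)\epsilon$. This change is at most $\mathbb E(1-L)_+$. By (A.2), and (A.4) with $v=m$,
$$\mathbb E(1-L)_+\le\mathbb E[1\wedge T/N]+\epsilon\,\mathbb E|S^j_{T\wedge\lfloor N\rfloor}|\le4\,\mathbb E\big[1\wedge\sqrt{T/N}\big].$$
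Averaging over $y\sim q$ gives $\mathbb E[1\wedge\sqrt{T/N}]\ge cN^{-\gamma}$. A tail of order $o(t^{-\gamma})$ would make the left side $o(N^{-\gamma})$. ∎

## B Constructing the Optimal Scheme

A *routine* is a randomized procedure that reads fresh draws from $q$. Its cost is the number $T$ of draws it reads. We prove an extended version of Theorem 3.2 i), which is the case $F=0$, $\eta=1$.

**Theorem B.1.** *Let $p$ be a bounded density on $\mathcal X$. Let $F(q,y)$ be the mean output of a routine with input $y$, bounded cost, and bounded non-negative output. Suppose that $q(y)F(q,y)\le1-\eta$ for some $\eta>0$, all $q\in\mathcal Q$ and all $y\in\mathcal X$. Then there is a routine that returns one of its draws, with density proportional to $p(1-qF)$, and has $\sup_{q\in\mathcal Q}\Pr_q(T>t)\le Cr(t)$.*

The proof has three steps:

1. Convert unbiased estimators into coins.
2. Build two selection routines at each scale.
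3. Mix the scales and bound the tail.

In Steps 1 and 2, constants depend only on $s,d,a,B$.

We measure cost by $\mathbb ET$, $\mathbb E\sqrt T$ or $\Phi_t=\mathbb E[1\wedge\sqrt{T/t}]$. Each is the mean of a subadditive function of $T$. Suppose a routine calls subroutines sequentially, deciding on each call before making it. Conditioning on the past at each call bounds its cost, in any of the three measures, by the expected number of calls times the largest cost of one call. We use this throughout. Note also that $\Pr(T>t)\le\Phi_t\le1\wedge(\mathbb E\sqrt T/\sqrt t)$.

### Step 1: From Estimators to Coins

Let $g=g(q,y)$ and $n\ge1$. The following notions are uniform over $q\in\mathcal Q$ and $y\in\mathcal X$.

- An *$n$-estimator* of $g$ is a routine that, on input $y$, returns $V$ with $\mathbb EV=g$, $\mathbb EV^4\le C$ and $\mathbb ET\le Cn$.
- An *$n$-coin* for $g$ returns a Bernoulli variable with mean $g$, and has $\mathbb E\sqrt T\le C\sqrt n$.
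- The function $g$ is *$n$-selectable* if some routine with $\mathbb E\sqrt T\le C\sqrt n$ either fails or returns one of its draws, with sub-probability density $q(g+b)/b'$. Here $b\in[0,C]$ and $b'\in(0,C]$ are known numbers.

Products of independent $n$-estimators are $n$-estimators. A sum of two $n$-selectable functions is $n$-selectable: run one of the two routines, with probabilities proportional to their values of $b'$.

**Lemma B.2.** *If $g$ has an $n$-estimator, then $\frac12+cg$ has an $n$-coin, and $g$ is $n$-selectable. If $g$ is also bounded below by a positive constant, then $cg$ has an $n$-coin.*

*Proof.* Rescale so that $\mathbb EV^4\le1$. Write $V_+=\sum_{j\ge0}V_j$, where $V_0=V\mathbf 1\{0<V\le1\}$ and $V_j=V\mathbf 1\{2^{j-1}<V\le2^j\}$ for $j\ge1$. Then $\mathbb EV_j\le8^{1-j}$.

One call to the estimator gives a coin for $2^{-j}\mathbb EV_j$. Multiply its mean by $16^{j-1}$, by thinning if $j\le1$ and by Huber's theorem otherwise. This gives a coin for $8^j\mathbb EV_j/16\le1/2$ with $\mathbb ET\le C16^jn$. Choosing $j$ with probability $\frac788^{-j}$ gives a coin for $\frac7{128}\mathbb EV_+$, with
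$$\mathbb E\sqrt T\le C\sum_j8^{-j}4^j\sqrt n\le C\sqrt n.$$
Do the same for $V_-$. A fair mixture of the first coin and the complement of the second has mean $\frac12+\frac7{256}\mathbb EV$.

To select, draw $y\sim q$ and return it if this coin lands heads. For the last claim, subtract a coin for $1/2$. ∎

We also use the standard random truncation of a power series (see Jacob and Thiery, 2015). Let $\hat z_1,\hat z_2,\dots$ be independent with mean $z$ and $\|\hat z_i\|_4\le R$. Let $G$ be independent of them, with $\Pr(G\ge j)=\rho^j$ and $0<\rho<1$. Then
$$V=\sum_{j\le G}c_j\rho^{-j}\hat z_1\cdots\hat z_j\quad\text{has}\quad\mathbb EV=\sum_jc_jz^j,\qquad\|V\|_4\le\sum_j|c_j|(R/\rho)^j,\tag{B.1}$$
provided the last sum is finite. It uses $\rho/(1-\rho)$ of the $\hat z_i$ on average.

### Step 2: Correcting One Scale

Partition $\mathcal X$ into $k=2^{\ell d}$ dyadic cubes of level $\ell$. Let $P_\ell(y,x)$ be the kernel of the $L^2(\mathcal X)$ projection onto functions that are polynomials of degree at most $s_0$ on each cube. It is bounded by $Ck$, and vanishes unless $x$ and $y$ lie in the same cube. By Taylor's theorem, $q_\ell(y)=\mathbb E_{x\sim q}P_\ell(y,x)$ satisfies $\|q_\ell-q\|_\infty\le C2^{-\ell s}$.

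We consider only $\ell\ge\ell_0$, with $\ell_0$ a large constant. In particular $a/2\le q_{\ell-1},q_\ell\le2B$. Choose $\epsilon=\epsilon_\ell=C2^{-\ell s}\ge\|q_{\ell-1}-q_\ell\|_\infty$, and put
$$\kappa=P_{\ell-1}-P_\ell,\qquad z=\frac{q_{\ell-1}-q_\ell}\epsilon\in[-1,1],\qquad H=\frac1{q_{\ell-1}q_\ell},$$
$$\lambda=\lambda_\ell=\ell^{-\beta},\qquad N_\ell=\frac k{\epsilon^2},\qquad n_\ell=\frac{N_\ell\lambda^2}\ell.$$
For $\ell_0$ large we have $k\le n_\ell\le N_\ell$. Expanding the exponential gives
$$\frac1{q_\ell}-\frac1{q_{\ell-1}}=\epsilon Hz=\frac\epsilon\lambda f_\ell+\epsilon\lambda\,g_\ell,\tag{B.2}$$
where
$$f_\ell=H(e^{\lambda z}-1),\qquad g_\ell=-H\sum_{j\ge2}\frac{\lambda^{j-2}z^j}{j!}.$$

**Lemma B.3.** *The functions $1/q_\ell$ and $H$ have $k$-estimators, and $c/q_\ell$ and $cH$ have $k$-coins. The functions $z$ and $g_\ell$ have $N_\ell$-estimators, so $g_\ell$ is $N_\ell$-selectable.*

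*Proof.* The second and fourth moments of $P_\ell(y,x)$ are at most $Ck$ and $Ck^3$. An average of $n\ge k$ independent copies therefore has centered $L^4$ norm at most $C\sqrt{k/n}$. The same holds for $P_{\ell-1}$ and $\kappa$.

Since $0\le1-q_\ell/(2B)\le1-a/(4B)$, an average of $Ck$ copies gives an unbiased estimate of $1-q_\ell/(2B)$ with $L^4$ norm at most $R=1-a/(8B)$. Apply (B.1) to the geometric series, with $R<\rho<1$. This gives a $k$-estimator of $1/q_\ell$. The same argument gives one of $1/q_{\ell-1}$, and hence one of $H$. The coins come from Lemma B.2.

An average of $\lceil N_\ell\rceil$ copies of $\kappa(y,x)/\epsilon$ is an $N_\ell$-estimator of $z$. The coefficients of the series in $g_\ell$ are at most $1/j!$, so (B.1) applies with $\rho=1/2$. Multiplying by an independent estimator of $-H$ completes the proof. ∎

This lemma also gives the signed scheme mentioned in Section 3.3. Choose $\ell>\ell_0$ with probability proportional to $2^{-\ell}/N_\ell$, estimate $\epsilon Hz$ at $x_1$, and divide by that probability. Add an estimate of $1/q_{\ell_0}(x_1)$ and multiply by $p(x_1)$. The resulting weight on $x_1$ is integrable because $\sum_\ell\epsilon_\ell<\infty$. It has conditional mean $p(x_1)/q(x_1)$ and finite expected cost.

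The next lemma is the source of the logarithmic gain.

**Lemma B.4.** *The function $f_\ell$ is $n_\ell$-selectable.*

*Proof.* Let $\Pi$ consist of a Poisson number of draws with mean $\nu=C_1n_\ell$, where $C_1$ is chosen below. Put $\xi=\lambda/(\epsilon\nu)$, and form the Poisson estimator (cf. Beskos et al., 2006)
$$W(y)=\prod_{x\in\Pi}\big(1+\xi\kappa(y,x)\big).$$
We have $|\xi\kappa|\le C\epsilon\ell/(C_1\lambda)\le1$ for $\ell\ge\ell_0$, so $W\ge0$. The Poisson product formula gives
$$\mathbb EW(y)^j=\exp\big(\nu\,\mathbb E_{x\sim q}[(1+\xi\kappa(y,x))^j-1]\big).$$
For $j=1$ this is $e^{\lambda z(y)}\le e$. For $j=8$, use $(1+u)^8\le1+8u+256u^2$ for $|u|\le1$ to get
$$\mathbb EW(y)^8\le\exp(8+C\nu\xi^2k)=\exp(8+C\ell/C_1)\le e^8k^{1/2},$$
once $C_1$ is large enough. In particular $\mathbb EW(y)^2\le e^2k^{1/8}$.

Draw $k$ candidates $y_1,\dots,y_k$ from $q$, independently of $\Pi$, and let $\overline W=k^{-1}\sum_iW(y_i)$. Given the candidates, $\overline W$ has mean at most $e$. The variables $W(y_i)$ and $W(y_{i'})$ are conditionally independent unless $y_i$ and $y_{i'}$ lie in the same cube of level $\ell-1$. Given $y_1=y$, the expected number of such pairs $(i,i')$, including those with $i=i'$, is at most $Ck$. Applying Chebyshev's inequality conditionally on the candidates and then averaging gives
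$$\Pr(\overline W>4\mid y_1=y)\le Ck^{-2}\cdot k\cdot k^{1/8}=Ck^{-7/8}.$$

Let $V=W(y_1)\mathbf 1\{\overline W>4\}$ and $v(y)=\mathbb E[V\mid y_1=y]$. By Cauchy–Schwarz,
$$\mathbb E[V^4\mid y_1=y]\le C\,(k^{1/2}k^{-7/8})^{1/2}\le C.$$
Running the experiment with $y_1$ set to the input is therefore an $n_\ell$-estimator of $v$. By Lemmas B.2 and B.3, $H(v-1)$ is $n_\ell$-selectable.

Now run the experiment with all candidates random. If $\overline W\le4$, choose $y_i$ with probability $W(y_i)/(4k)$; these probabilities sum to at most one. Return the chosen point if an independent coin for $cH(y_i)$ lands heads, and fail in all other cases. By exchangeability, the returned point has sub-probability density
$$\tfrac c4\,qH(e^{\lambda z}-v).$$
Thus $H(e^{\lambda z}-v)$ is also $n_\ell$-selectable. The two selectable functions sum to $f_\ell$. ∎

### Step 3: Mixing the Scales

*Proof of Theorem B.1.* Constants may now depend also on $p$, $\eta$ and the routine for $F$. For any $\ell_1\ge\ell_0$, (B.2) gives the uniformly convergent expansion
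$$\frac1q=\frac1{q_{\ell_1}}+\sum_{\ell>\ell_1}\Big(\frac{\epsilon_\ell}{\lambda_\ell}f_\ell+\epsilon_\ell\lambda_\ell\,g_\ell\Big).$$
List the terms of the series as $\pi_iu_i$, $i\ge1$, where $u_i$ is an $f_\ell$ or a $g_\ell$. Each $u_i$ is $t_i$-selectable with constants $b_i,b_i'$, where $t_i$ is $n_\ell$ or $N_\ell$ respectively. The calculation in (A.6) shows that $\pi_i\asymp r(t_i)$ in both cases.

The total offset $b_*=\sum_{i\ge1}\pi_ib_i$ tends to zero as $\ell_1\to\infty$. Since $1/q-F\ge\eta/B$, we can fix $\ell_1$ so that
$$u_0:=1/q_{\ell_1}-b_*-F\ge\eta/(2B)$$
for all $q$ and $y$. For small $c$ we have coins for $c/q_{\ell_1}$ and $c(b_*+F)$. Subtraction gives a coin for $cu_0$ with $\mathbb E\sqrt T\le C$. Drawing a point and flipping this coin selects $u_0$, with $b_0=0$ and $b_0'=1/c$. Set $\pi_0=1$.

A *round* runs routine $i\ge0$ with probability $\pi_ib_i'/Z$, where $Z=\sum_{i\ge0}\pi_ib_i'<\infty$. The offsets cancel, and the returned point has sub-probability density
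$$\frac qZ\sum_{i\ge0}\pi_i(u_i+b_i)=\frac{1-qF}Z.$$
Keep this point with probability $p(y)/\sup p$, and repeat independent rounds until a point is kept. Its density is proportional to $p(1-qF)$, and the expected number of rounds is at most $Z\sup p/\eta$. Hence
$$\Pr(T>t)\le\Phi_t\le Ct^{-1/2}+C\sum_{i\ge1}r(t_i)\big(1\wedge\sqrt{t_i/t}\big).$$
Both $n_{\ell+1}/n_\ell$ and $N_{\ell+1}/N_\ell$ tend to $2^{2s+d}$. Since $0<\gamma<1/2$, the terms decay geometrically on both sides of $t_i=t$, and the right side is at most $Cr(t)$. ∎

## C Proof of Theorem 3.3

Choose a dyadic level with $k\asymp n/\log^2n$ cubes, so that $\sqrt{k\log n/n}\asymp\eta^2$. Let $\hat q$ be the histogram density of the pilot draws on these cubes, clipped to $[a,B]$. Before clipping, its bias is $O(k^{-(s\wedge1)/d})$. Bernstein's inequality and a union bound give, uniformly over $\mathcal Q$,
$$\Pr\big(\|q/\hat q-1\|_\infty\le C\eta^2\big)\ge1-1/n.\tag{C.1}$$

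**The scheme.** If (3) is feasible, output $\hat w$ with probability $1-3\eta$, giving the pilot draws weight zero. In all other cases, run the routine of Theorem B.1 with
$$F(q,y)=(1-3\eta)\,\mathbb E\Big[\frac{n\hat w_1}{p(y)}\mathbf 1\{(3)\text{ is feasible}\}\ \Big|\ x_1=y\Big],$$
and give its output weight one. We set $F=0$ on the boundary of $\mathcal X$.

The function $F$ is the mean of a variable in $[0,2/a]$ computed from fewer than $2n$ draws. The caps in (3), together with (C.1), give for large $n$
$$q(y)F(q,y)\le(1-3\eta)(1+\eta)\,\mathbb E\frac{q(y)}{\hat q(y)}\le(1-3\eta)(1+\eta)(1+C\eta^2)\le1-\eta.$$
So Theorem B.1 applies, and the tail bound follows.

**Unbiasedness.** The tie-breaking rule makes $\hat w$ equivariant under permutations of the draws. The first stage therefore contributes $\int hpqF$ to $\mathbb E\hat\mu(h)$. Taking $h=1$ shows that the second stage is reached with probability $\int p(1-qF)$. That stage therefore contributes $\int hp(1-qF)$, and the two contributions sum to $\mathbb E_ph$.

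**Accuracy.** As in Liu and Lee (2017), it is enough to exhibit good reference weights. On each cube $A$, let $\phi=(\phi_1,\phi_2,\dots)^\top$ be a basis of the polynomials of degree less than $\sigma$, orthonormal for the uniform distribution on $A$, with $\phi_1=1$. These functions are bounded on $A$ by a constant. Put
$$G_A=\frac kn\sum_{x_i\in A}\frac{\phi(x_i)\phi(x_i)^\top}{\hat q(x_i)}.$$
On the event in (C.1), the conditional mean of $G_A$ given the pilot draws is $I+O(\eta^2)$. Each entry is a sum of independent terms bounded by $Ck/n$, with total variance at most $Ck/n$. By Bernstein's inequality, $G_A=I+O(\eta^2)$ for all cubes, with overall probability at least $1-2/n$.

On this event define, for $x_i\in A$,
$$v_i=\frac{\phi(x_i)^\top G_A^{-1}e_1}{\hat q(x_i)}=\frac{1+O(\eta^2)}{\hat q(x_i)}>0,$$
where $e_1$ is the first coordinate vector. Then $n^{-1}\sum_{x_i\in A}v_i\phi(x_i)=e_1/k=\int_A\phi$. The rule with weights $v_i/n$ is thus positive and exact for piecewise polynomials of degree less than $\sigma$. Taylor's theorem gives
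$$\Big|\frac1n\sum_iv_iu(x_i)-\int_{\mathcal X}u\Big|\le C\|u\|_{C^\sigma}k^{-\sigma/d}.\tag{C.2}$$

Taking $u=p$ shows that $\hat Z=n^{-1}\sum_iv_ip(x_i)=1+O(k^{-\sigma/d})$. Hence $w_i^*=v_ip(x_i)/(n\hat Z)$ is feasible for (3) when $n$ is large.

Next take $u=\nabla\cdot(pf)$ with $\|f\|_{\mathcal H^d}\le1$. Its integral is zero. Its $C^\sigma$ norm is bounded, because the unit ball of the RBF space has uniformly bounded derivatives of each fixed order. By (1) and (C.2),
$$\sqrt{\mathbb S(\hat w)}\le\sqrt{\mathbb S(w^*)}\le Ck^{-\sigma/d}.$$
With probability at least $(1-2/n)(1-3\eta)\ge1-4\eta$, this bound holds and the scheme outputs $\hat w$. Inequality (2) completes the proof. ∎
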